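# Minimal Delay-Critical Sets in Distributed Supervisory Control Can Have Ackermannian Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many channels must be delayed together before a distributed supervisor of a discrete-event system (DES) loses delay-robustness, in the 2-state channel model of Zhang, Cai, Gan and Wonham. For a nonmarking supervisor, every minimal delay-critical set of channels enters a single agent. Suppose the delay-free closed loop has $n$ states and that agent's controlled behavior has $m$. Then the size of the set is bounded independently of the alphabet and the number of agents. The best such bound, as a function of $n$, lies at level $\Theta(m^2)$ of the fast-growing hierarchy. It is nonelementary for $m=13$ and has no primitive recursive bound if $m$ may grow. The lower bound comes from a two-agent example in which every small set of channels is harmless, yet no control-equivalent local controllers tolerate delay on all channels. The example also shows that verification is PSPACE-complete and that, under the strong exponential time hypothesis, a factor of 2 per channel is unavoidable.

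## I. Introduction

The designer of a distributed controller must decide which communications need fast links and which can be left to slow ones. For DES, supervisor localization [2] produces local controllers that reproduce a monolithic supervisor when communication is instantaneous. Zhang, Cai, Gan and Wonham [1] pass selected events through 2-state channels, define when the resulting system is *delay-robust*, and give a test for this property. Their Theorem 2 states that robustness for a set of channels is inherited by its subsets. Their Example 3 shows that the converse fails: two events may be harmless separately but critical together.

The test of [1] is polynomial in the size of the channeled system, which may be exponential in the number of channels. That computational issue is left open there. A natural remedy would be a weaker converse, saying that it suffices to test all pairs of channels, or all subsets of some moderate size. We determine how large those subsets must be.

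Several authors have studied related questions. Tripakis [3] shows that controller existence is undecidable in a model with unbounded delay. Zhang et al. [4] extend delay-robustness to timed DES and compute the tolerable delay of a channel. Schouten et al. [5] give a sufficient condition for delay-robustness based on mutual exclusion and independence of events. Finkel and Lozes [6] refute a small-model property for automata with FIFO buffers: agreement with the synchronous system at buffer size one does not imply agreement at all sizes. In our setting every channel holds one event and every system is finite, and the parameter is the number of channels. To our knowledge, neither bounds on minimal critical sets nor lower bounds on verification have been reported for this model.

Our first aim is to describe the families of robust sets. For nonmarking supervisors, channels entering different agents can be tested separately, while at one agent any hereditary family can occur (Theorem 1).

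Our second and main aim is to bound minimal critical sets at one agent in terms of state counts, with the alphabet unrestricted. Such a bound exists, but it grows like the Ackermann function (Theorem 2). The proof relates the problem, in both directions, to vector addition systems, and then applies results of Leroux and Schmitz [7] and of Czerwiński and Orlikowski [8], [9] (see also Leroux [10]). Counting unordered messages is a standard idea. What is needed here is a system in which the counter computation is the *only* way for delay to do harm.

We first review the model, then state the results and establish the upper bounds. The lower bounds, including those on verification (Theorem 3), all come from one example. Conclusions follow, and the propositions are proved in the appendices.

## II. Preliminaries

### A. Notation

We follow [1]. The agents $\mathbf G_1,\dots,\mathbf G_N$ have pairwise disjoint alphabets $\Sigma_j$ with union $\Sigma$, and $\mathbf G$ is their synchronous product. Agent $j$ has a local controller $\mathbf{LOC}_j$ and a finite deterministic controlled behavior
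$$\mathbf{SUP}_j=Sync(\mathbf G_j,\mathbf{LOC}_j),$$
with state set $Y_j$ and transition function $\delta_j$. As in [1, Remark 1], imported events are defined at every state. We also selfloop the events that are not imported, so $\delta_j(y,\sigma)$ is defined whenever $\sigma\notin\Sigma_j$. Let $E_j(y)$ be the set of events of $\Sigma_j$ defined at $y$; we say that $y$ *enables* them.

Let $\mathbf{SUP}$ be the reachable part of $Sync(\mathbf{SUP}_1,\dots,\mathbf{SUP}_N)$, with states $x=(x_1,\dots,x_N)$. It is assumed nonblocking. It is *nonmarking* if
$$L_m(\mathbf{SUP})=L(\mathbf{SUP})\cap L_m(\mathbf G).$$
Two choices of local controllers are *control equivalent* if they give the same $L(\mathbf{SUP})$ and $L_m(\mathbf{SUP})$.

### B. Distributed Control with Communication Delay

A *channel* is a pair $(r,j)$ with $r\in\Sigma-\Sigma_j$; it *enters* agent $j$. For a set $C$ of channels, $C_j$ denotes those entering $j$.

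The channeled behavior $\mathbf{SUP}'(C)$ of [1] has states $(y,B)$, where $y=(y_1,\dots,y_N)$ and $B\subseteq C$ is the set of occupied channels. Initially $B=\emptyset$. There are two kinds of transition.

- An event $\sigma\in E_i(y_i)$ may occur if no channel $(\sigma,j)$ is occupied. It occupies every $(\sigma,j)\in C$, and is applied at once to every $y_j$ with $(\sigma,j)\notin C$.
- If $(r,j)\in B$, we call $r$ *pending*. The signal event $r'_j$ may then *deliver* it, which empties the channel and applies $r$ to $y_j$.

A state is marked if $B=\emptyset$ and every $y_j$ is marked. The projection $P$ erases signal events.

**Definition 1** ([1]). The set $C$ is *delay-robust* if $\mathbf{SUP}'=\mathbf{SUP}'(C)$ satisfies
$$PL(\mathbf{SUP}')=L(\mathbf{SUP}),\qquad PL_m(\mathbf{SUP}')=L_m(\mathbf{SUP}),\tag{1}$$
together with the observer property
$$s\in L(\mathbf{SUP}'),\ (Ps)w\in L_m(\mathbf{SUP})\ \Rightarrow\ (\exists v)\ Pv=w,\ sv\in L_m(\mathbf{SUP}').\tag{2}$$
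Otherwise $C$ is *delay-critical*. A critical set is *minimal* if all its proper subsets are robust.

A separate check in [1] concerns the blocking of uncontrollable events by channels. It is vacuous in our examples, where all events are controllable.

### C. Counter Systems

A *vector addition system with states* (VASS) is a finite automaton with $d$ nonnegative counters. Each transition increments one counter, decrements one, or changes none. An *accepting run* leads from the initial state to the final state, with all counters zero at both ends. Let $\ell_d(t)$ be the largest length of a shortest accepting run among VASS with $d$ counters and at most $t$ states.

Define $F_1(n)=2n$ and $F_{k+1}(n)=F_k^n(1)$, where the superscript denotes iteration. Thus $F_2$ is exponential, $F_3$ is a tower of exponentials, and every primitive recursive function is eventually dominated by some $F_k$. We use three known results.

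**Fact 1** ([7, Sect. 5]). There is a constant $c_0\ge3$ such that, for every $d$, $\ell_d(t)\le F_{d+c_0}(t)$ for all sufficiently large $t$.

**Fact 2** ([8, Lemmas 6 and 7]). For all $k,M\ge1$ there is a VASS with $6k$ counters and $O_k(M)$ states and transitions which has an accepting run, and in which every accepting run takes some counter to $F_k(M)$.

This VASS is the $F_k(M)$-generator of [8], written with unit steps and followed by loops that empty its three output counters.

**Fact 3** ([9, Theorem 4]). Existence of an accepting run in a VASS with 8 counters is TOWER-hard, and so cannot be decided in elementary time.

## III. Minimal Delay-critical Sets

### A. Delay-criticality and Faults

Let $s\in L(\mathbf{SUP}'(C))$ with $Ps\in L(\mathbf{SUP})$. If $s$ leads to $(y,B)$ and $Ps$ leads to $x$, we call $(x,y,B)$ a *configuration* for $C$. Thus $x_j$ is the state that agent $j$ should have, and $y_j$ is the state it actually has. A configuration may show the following *faults*.

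- **(a)** at agent $j$: $E_j(y_j)\not\subseteq E_j(x_j)$.
- **(b)** at agent $j$: $B_j=\emptyset$, and either $E_j(x_j)\not\subseteq E_j(y_j)$, or $x$ is marked while $y_j$ is not.
- **(c)**: $(y,B)$ is marked while $x$ is not.

**Proposition 1.** *A set $C$ is delay-critical if and only if some configuration for $C$ has a fault.*

The proof is in Appendix A.

*Remark 1.* A configuration for $C$ is also one for any larger set, because the additional channels may deliver immediately. This recovers [1, Theorem 2]. Also, a channel $(r,j)$ with $r$ selflooped throughout $\mathbf{SUP}_j$ never affects robustness: deleting its signal events preserves $x$ and $y$, and can only shrink $B$. It is therefore harmless to admit channels for events that are not imported.

### B. Delay-robustness for Multiple Receivers

Call a family of sets *hereditary* if it contains $\emptyset$ and is closed under taking subsets.

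**Theorem 1.**

*(i) If $\mathbf{SUP}$ is nonmarking, then $C$ is delay-robust if and only if every $C_j$ is. In particular, every minimal critical set enters a single agent.*

*(ii) Let $\mathcal F_1,\dots,\mathcal F_t$ be hereditary families on disjoint finite sets $D_1,\dots,D_t$. There is a system with nonmarking $\mathbf{SUP}$ in which the $D_i$ are sets of channels entering $t$ different agents, and an arbitrary set $C$ is robust if and only if $C\cap D_i\in\mathcal F_i$ for all $i$.*

*Proof of (i).* (Only if) This is Remark 1.

(If) Suppose a string $s$ leads to a faulty configuration for $C$. Each agent observes its own events without delay. So if all $y_j$ are marked, then $Ps\in L_m(\mathbf G)\cap L(\mathbf{SUP})=L_m(\mathbf{SUP})$. Hence the fault is not (c), and must be (a) or (b) at some agent $j$.

Delete from $s$ the signal events of all agents other than $j$. In $\mathbf{SUP}'(C_j)$, agent $j$ and its channels then see the same sequence as before. Every other agent sees $Ps$, which it can execute because $Ps\in L(\mathbf{SUP})$. We obtain a configuration for $C_j$ with the same $x$, $y_j$ and $B_j$, and hence with the same fault. ∎

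Part (ii) is proved in Case 1 of Sect. IV. The hypothesis of (i) cannot simply be dropped.

**Example 1.** Let $\mathbf G_1$ and $\mathbf G_2$ generate the prefixes of $a_1a_2a_3$ and $b_1b_2b_3$, respectively. Let $\mathbf G_3,\dots,\mathbf G_N$ be idle, and let all plant states be marked. No controller disables anything. Each controller is marked once it has seen both $a_3$ and $b_3$, or once it has seen a reversal. For agent 1 a reversal is $b_2$ before $b_1$; for the others it is $a_2$ before $a_1$.

Faults (a) and (b) cannot occur. Fault (c) requires every agent to see a reversal, and then arises from $a_1a_2b_1b_2$ followed by the deliveries. The unique minimal critical set is thus $\{(b_1,1),(a_1,2),\dots,(a_1,N)\}$. It enters all $N$ agents, although no state count depends on $N$.

### C. Size of Minimal Delay-critical Sets

**Definition 2.** Let $h(n,m)$ be the supremum of $|C|$ over all systems and all minimal critical sets $C$ that enter a single agent $j$, where $\mathbf{SUP}$ has at most $n$ states and $\mathbf{SUP}_j$ has at most $m$. The alphabet and the number of agents are unrestricted.

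Thus $h(n,m)$ is the least number such that the channels into an agent can always be verified by testing subsets of at most that size. By Theorem 1, this covers all minimal critical sets of a nonmarking supervisor.

**Theorem 2.**

*(i) The number $h(n,m)$ is finite. There is a constant $c$ such that, for every $m$, $h(n,m)\le F_{m^2+c}(n)$ for all sufficiently large $n$.*

*(ii) Let $k\ge1$ and $m=3\lceil\sqrt{6k+7}\,\rceil+4$. For all sufficiently large $n$, $h(n,m)\ge F_k(n)$. Indeed, there is a two-agent system, with nonmarking $\mathbf{SUP}$ of at most $n$ states and $\mathbf{SUP}_2$ of $m$ states, such that:*

- *every set of fewer than $F_k(n)$ channels, in either or both directions, is robust;*
- *the set of all channels is critical for every control-equivalent choice of local controllers.*

*(iii) No elementary function of $n$ bounds $h(n,13)$.*

Consequently, for each sufficiently large $m$,
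$$F_{\lfloor m^2/55\rfloor}(n)\ \le\ h(n,m)\ \le\ F_{m^2+c}(n)\qquad\text{for all large } n,$$
and $h(n,n)$ has no primitive recursive bound. Parts (ii) and (iii) are proved in Cases 2 and 3 of Sect. IV. For (i) we need the following estimate, proved in Appendix B.

**Proposition 2.** *Let $T=(n+1)^nm^m$, $\lambda_0=0$, and*
$$\lambda_{i+1}=\lambda_i+\ell_{m^2}\big(nm\,2^{T\lambda_i}+2\big).$$
*Then $h(n,m)\le(T+1)\lambda_{T+1}$.*

*Proof of Theorem 2(i).* Finiteness is immediate. Fix $m$, put $K=m^2+c_0$, and let $n$ be large. With $\mu_i=\max(n,\lambda_i)$ we have
$$n\le nm\,2^{T\lambda_i}+2\le F_3(\mu_i)\le F_K(\mu_i).$$
By Fact 1, $\mu_{i+1}\le\mu_i+F_K^2(\mu_i)\le F_K^3(\mu_i)$. Since $n\le F_K^n(1)$,
$$(T+1)\lambda_{T+1}\le F_K^{3T+4}(n)\le F_{K+1}(3T+4+n)\le F_{K+2}(n).$$
The last step uses $3T+4+n\le F_{K+2}(n-1)$. Take $c=c_0+2$. ∎

### D. Cost of Verification

A system with a very large critical set necessarily has a very large alphabet, so Theorem 2 does not concern running time. We now take as input the transition tables of the $\mathbf{SUP}_j$ and of $\mathbf{SUP}$, together with $C$.

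The strong exponential time hypothesis (SETH) [11] implies that, for every $\delta>0$, satisfiability of CNF formulas in $\nu$ variables cannot be decided in time $(2-\delta)^\nu$ times a polynomial.

**Theorem 3.**

*(i) For nonmarking $\mathbf{SUP}$, delay-robustness is decidable in time $2^{\max_j|C_j|}$ times a polynomial.*

*(ii) Deciding delay-robustness is PSPACE-complete.*

*(iii) Under SETH, it cannot be decided in time $(2-\varepsilon)^{|C|}$ times a polynomial, for any $0<\varepsilon<1$.*

*Both lower bounds hold for two agents with nonmarking $\mathbf{SUP}$, when $C$ is the set of all channels.*

*Proof of the upper bounds.* For (i), Theorem 1 lets us test each $C_j$ separately. In a configuration for $C_j$ we have $y_i=x_i$ for all $i\ne j$. A search for a fault therefore visits at most $n|Y_j|2^{|C_j|}$ configurations, where $n$ is the state size of $\mathbf{SUP}$. For (ii), a path to a fault can be guessed step by step in polynomial space, and Savitch's theorem applies. ∎

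The lower bounds are proved in Case 4 of Sect. IV.

## IV. Example – POLLING

### A. Model Description and Controller Design

**POLLING** consists of a sender (agent 1) and a receiver (agent 2), which communicate in rounds. The sender either supplies one token in each round, exactly when the receiver expects it, or runs a program that supplies tokens early. An unexpected token tells the receiver that it need not wait for tokens again. Delay can make early tokens appear punctual. The mistake is corrected as soon as a token arrives out of turn, so it matters only if the supply of delayed tokens runs out exactly.

Fix $g\ge1$ and index the counters by $I=\{1,\dots,g\}^2$. A *program* $\mathbf{PROG}$ is a deterministic finite automaton over the letters $+i$ and $-i$ $(i\in I)$, with state set $Q$. Its initial state $u_0$ has at least one outgoing increment.

A *run* is a path from $u_0$ along which the counters, initially zero, stay nonnegative. It is *returning* if it is nonempty and ends with all counters zero. It is *$b$-bounded* if each counter $i$ never exceeds $b_i$.

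Choose disjoint nonempty finite sets $R_i$ $(i\in I)$ of events called *tokens*, with union $R$. Put
$$\Sigma_1=R\cup\{\alpha_1,\dots,\alpha_g,z\},\qquad\Sigma_2=\{e,f_1,\dots,f_g\}.$$
Below, $p$ and $q$ range over $1,\dots,g$.

**The receiver** $\mathbf{SUP}_2$ has $3g+4$ states, grouped into three *phases*. Its initial state is $H$.

| Phase | States | Enabled events |
|---|---|---|
| 0 | $H,\ A_0$ | none |
| 1 | $U_p,\ A_1$ | $e$ |
| 2 | $V_q,\ A_2$ | $f_1,\dots,f_g$ |
| 2 | $W_p$ | none |

Its transitions are
$$H\xrightarrow{\alpha_p}U_p\xrightarrow{e}W_p\xrightarrow{r\in R_{(p,q)}}V_q\xrightarrow{f_q}H,\qquad V_q\xrightarrow{f_{q'}}A_0\quad(q'\ne q),$$
$$A_0\xrightarrow{\alpha_p}A_1\xrightarrow{e}A_2\xrightarrow{f_q}A_0 .$$
Every other token transition leads to the $A$-state of the same phase. All remaining events of $\Sigma_1$ are selflooped. The $A$-states form a permissive mode that is never left. A permissive receiver is used for a similar purpose in [6].

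**The sender** $\mathbf{SUP}_1$ has initial state $\bar H$ and three groups of transitions.

1. *Polling.* The barred states are the polling states:
$$\bar H\xrightarrow{\alpha_p}\bar U_p\xrightarrow{e}\bar W_p\xrightarrow{r\in R_{(p,q)}}\bar V_q\xrightarrow{f_q}\bar H,\qquad\bar V_q\xrightarrow{f_{q'}}Z\quad(q'\ne q).$$
2. *Program.* For each transition $u\xrightarrow{+i}v$ of $\mathbf{PROG}$ and each $r\in R_i$, include $u\xrightarrow{r}v$. If $u=u_0$, also include $\bar H\xrightarrow{r}v$. For all $u\in Q$ include $u\xrightarrow{\alpha_p}(u,p)$. From $(u,p)$, event $f_q$ leads to $v$ if $\mathbf{PROG}$ has a transition $u\xrightarrow{-(p,q)}v$, and to a state $\bot$ otherwise.
3. *Stopping.* Event $z$ leads to $Z$ from every polling state and from $Z$ itself. Every token leads from $Z$ to $\bot$.

All remaining events of $\Sigma_2$ are selflooped, and unreachable states are discarded. All states of both agents are marked.

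The product $\mathbf{SUP}$ has $O(g^2|Q|)$ states. Apart from those with first component $Z$ or $\bot$, they have the forms
$$(\bar H,H),\ (\bar U_p,U_p),\ (\bar W_p,W_p),\ (\bar V_q,V_q),\ (u,A_0),\ ((u,p),A_1),\ ((u,p),A_2).\tag{3}$$

*Remark 2.* These controllers are localizations in the sense of [2]. Let $\mathbf G_j$ be a single marked state with $\Sigma_j$ selflooped, let all events be controllable, and take $L(\mathbf{SUP})$ as the specification. Then $\mathbf{SUP}$ is the optimal nonblocking supervisor, and it is nonmarking.

Partition its states by their $j$th component. States in one cell agree on marking and on the enabled events of $\Sigma_j$, and each event maps a cell into a cell. The partition is thus a control congruence. Every transition of $\mathbf{SUP}_j$, except possibly a selfloop on an event of the other agent, occurs in $\mathbf{SUP}$; this is the only purpose of $z$. Hence $\mathbf{SUP}_j$ is the induced local controller with the usual selfloops added.

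The critical sets can be described exactly. The proof is in Appendix C.

**Proposition 3.** *Let $C$ be any set of channels of **POLLING**, and let $b_i=|\{r\in R_i:(r,2)\in C\}|$.*

*(i) If $\mathbf{PROG}$ has no $b$-bounded returning run, then $C$ is delay-robust.*

*(ii) Otherwise $C$ is delay-critical for every control-equivalent choice of local controllers: the channeled system can deadlock at a point where $\mathbf{SUP}$ can continue.*

In particular, a minimal critical set of **POLLING** contains only token channels, and so enters agent 2 only.

### B. Illustrative Cases

**Case 1 – Arbitrary families (Theorem 1(ii)).** Let $\mathcal F$ be hereditary on $D$. Choose $g^2\ge|D|$, take every $R_i$ to be a singleton, and identify $D$ with a set of counters and their token channels. Let $\mathbf{PROG}$ be the prefix tree of the words
$$(+i_1)\cdots(+i_l)(-i_1)\cdots(-i_l),$$
one for each minimal subset $\{i_1,\dots,i_l\}$ of $D$ outside $\mathcal F$. If there is no such subset, use a single increment instead.

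The returning runs are exactly the displayed words. By Proposition 3, $C$ is robust if and only if $C\cap D\in\mathcal F$.

For several families, take independent copies on disjoint alphabets. Channels between copies have no effect by Remark 1, and every fault belongs to one copy. ∎

**Case 2 – Ackermannian critical sets (Theorem 2(ii)).** We first turn a VASS with $d$ counters into a program of linear size with one more counter, the *guard* $\gamma$. From a new initial state, $+\gamma$ leads to the old initial state. From the final state, $-\gamma$ leads to a new state with no exits. To make the automaton deterministic, replace the $l$th transition leaving each state by the path
$$(+\gamma)\big((+\gamma)(-\gamma)\big)^l(-\gamma),$$
followed by that transition's operation, if it has one. Paths from the same state share their common prefixes.

The guard stays positive until the state with no exits is reached. Returning runs therefore correspond exactly to accepting runs of the VASS, with the same values on the original counters.

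Apply this to the VASS of Fact 2 at level $k+1$. The program has $6k+7$ counters, so we take $g=\lceil\sqrt{6k+7}\,\rceil$. Then $\mathbf{SUP}$ has at most $a_kM$ states, for a constant $a_k$ that does not depend on the sizes of the $R_i$. Choose the $R_i$ large enough to accommodate one returning run.

By Proposition 3, the set of all channels is critical for all control-equivalent controllers, while every critical set of **POLLING** has at least $F_{k+1}(M)$ elements. Put $M=\lfloor n/a_k\rfloor$. For large $n$,
$$F_{k+1}(M)=F_k\big(F_{k+1}(M-1)\big)\ge F_k(2^{M-1})\ge F_k(n).$$
Any minimal critical subset now gives $h(n,3g+4)\ge F_k(n)$. ∎

**Case 3 – A receiver with 13 states (Theorem 2(iii)).** A VASS of size $t$ with 8 counters gives a program with 9 counters. So $g=3$, the receiver has 13 states, and $\mathbf{SUP}$ has at most $at$ states for a constant $a$.

Suppose the VASS has an accepting run. With the $R_i$ large enough there is a critical set, and hence one of size at most $h(at,13)$. By Proposition 3, some accepting run keeps every counter at most $h(at,13)$. An elementary bound on $h(\cdot,13)$ would thus let exhaustive search decide acceptance in elementary time, contrary to Fact 3. ∎

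**Case 4 – Verification (Theorem 3(ii), (iii)).** Given a program with $d$ counters, take $g=\lceil\sqrt d\,\rceil$ and singleton sets $R_i$. Let $C$ be the set of all channels, so that
$$|C|=g^2+2g+2=d+O(\sqrt d).$$
The system, including $\mathbf{SUP}$, can be built in polynomial time. By Proposition 3, $C$ is critical if and only if some returning run keeps every counter at most 1.

Fix an even number $\beta$. A *register* is a block of $\beta$ counters that stores a subset of size $\beta/2$ as its indicator vector. A program can use it in three ways.

- To *write* a subset into an empty register, increment its members in increasing order.
- To *guess* a subset, use the prefix tree of all these increment sequences.
- To *read* a register, use the same tree with decrements. Only the branch of the stored subset can be completed. It empties the register and records the subset in the program state.

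Each operation is deterministic in its letters and keeps the counters at most 1. The two programs below first increment a guard. On success, and only then, they read all registers and decrement the guard.

For (ii), take $\beta=2$ and a deterministic Turing machine that works in place on a binary input; acceptance for such machines is PSPACE-complete. As in the classical simulation by Petri nets [12], use one register per cell and keep the machine state and head position in the program state. Write the input, and simulate each step by one read and one write. The program has polynomial size, and it has a returning run if and only if the machine accepts.

For (iii), let $a=\lfloor\log_2\binom{\beta}{\beta/2}\rfloor$, so that $\beta/a\to1$ as $\beta\to\infty$. Fix a map from register values onto $\{0,1\}^a$. Given a CNF formula in $\nu$ variables, guess an assignment in $\lceil\nu/a\rceil$ registers. For each clause, read and rewrite every register, remembering whether a true literal has been seen. Stop without success if none has.

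For fixed $\beta$ this program has polynomial size, and it has a returning run if and only if the formula is satisfiable. Moreover $|C|=(\beta/a)\nu+O(\sqrt\nu)$. Choose $\beta$ with $(2-\varepsilon)^{\beta/a}<2$. An algorithm with the running time in (iii) would then contradict SETH. ∎

## V. Conclusions and Future Work

We have examined how far the subset theorem and the test of [1] can be strengthened. For nonmarking supervisors, delay-robustness can be verified one receiver at a time. At a single receiver the robust sets can form any hereditary family, and the subsets that must be tested can have size at level $\Theta(m^2)$ of the fast-growing hierarchy. Tests on small subsets therefore cannot in general replace the full test, and under SETH its exponential base cannot be lowered.

The constant in the level, and the least $m$ for which $h(\cdot,m)$ is nonelementary, remain open. Our lower bounds use controllable events and particular control congruences. It would be useful to know whether they persist for uncontrollable events that are never blocked by their channels, or for local controllers of minimum state size.

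## Appendix A. Proof of Proposition 1

(If) Let $s$ lead to a faulty configuration.

For (a), take $\sigma\in E_j(y_j)-E_j(x_j)$. Deliver all pending copies of $\sigma$. They go to other agents, so $y_j$ is unchanged and $\sigma$ can now occur. Since $(Ps)\sigma\notin L(\mathbf{SUP})$, condition (1) fails.

For (b), no sequence of signal events can change $y_j$. If $\sigma\in E_j(x_j)-E_j(y_j)$, then, as $\mathbf{SUP}$ is nonblocking, some $w$ beginning with $\sigma$ has $(Ps)w\in L_m(\mathbf{SUP})$. Condition (2) fails for this $w$. If instead $x$ is marked and $y_j$ is not, (2) fails for $w=\epsilon$.

Fault (c) directly violates the second equality in (1).

(Only if) Suppose there are no faults. Absence of (a) gives $PL(\mathbf{SUP}')\subseteq L(\mathbf{SUP})$ by induction on length. Absence of (c) then gives $PL_m(\mathbf{SUP}')\subseteq L_m(\mathbf{SUP})$.

Given $s$ and $w$ as in (2), deliver everything pending. Then execute the events of $w$ in order, again delivering everything after each one. Absence of (b) shows that every event is enabled when needed and that the last state is marked. This proves (2). Taking $s=\epsilon$ and using that $\mathbf{SUP}$ is nonblocking gives the reverse inclusions in (1). ∎

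## Appendix B. Proof of Proposition 2

Let $C$ be a minimal critical set entering agent $j$, and identify its channels with their events. Every other agent has its correct state. We may therefore write a configuration as $(x,y,B)$ with $y\in Y_j$. Whether it is faulty depends only on $x$, on $y$, and on whether $B=\emptyset$.

We shall count pending events with a VASS. A shortest run of that VASS might need more channels of some kind than $C$ contains. So we first separate scarce channels from plentiful ones, in the spirit of Rackoff [13].

**Step 1: a gap in the multiplicities.** The *type* of $r\in C$ consists of the partial map it induces on the states of $\mathbf{SUP}$ and the map $\delta_j(\cdot,r)$. There are at most $T$ types. The *multiplicity* of a type is the number of its members in $C$.

The $T+1$ intervals $(\lambda_i,\lambda_{i+1}]$, $0\le i\le T$, are disjoint, so one of them contains no multiplicity. Fix this $i$. Call an event of $C$ *rare* if its type has multiplicity at most $\lambda_i$, and *common* otherwise. The set $C^\circ$ of rare events has at most $T\lambda_i$ elements. Each common type has more than $\lambda_{i+1}$ members.

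**Step 2: a VASS.** Take as states all triples $(x,y,B^\circ)$ with $B^\circ\subseteq C^\circ$, together with a state *drain* and a final state *out*. The initial state is the initial configuration. There is one counter for each pair $(v,v')\in Y_j^2$. The transitions are as follows.

- Events that are not common, and signals of rare events, act as they do on configurations for $C^\circ$.
- A common event $r$ defined at $x$ updates $x$, leaves $y$ and $B^\circ$ unchanged, and increments the counter $(v,\delta_j(v,r))$ for any choice of $v$.
- If $y=v$, the counter $(v,v')$ may be decremented while $y$ changes to $v'$.
- A triple showing fault (a) leads to *drain*. There any counter may be decremented, and *out* may be entered.
- A triple with $B^\circ=\emptyset$ showing fault (b) or (c) leads directly to *out*.

This VASS has at most $m^2$ counters and at most $nm\,2^{T\lambda_i}+2$ states.

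It has an accepting run. To see this, follow a string that leads to a fault for $C$. At each occurrence of a common event, choose as $v$ the state in which agent $j$ later receives it, or any state if it is never received. The counters then count the pending common events. For fault (a) the remainder can be drained, and for (b) or (c) there is no remainder.

**Step 3: a small critical subset.** Take a shortest accepting run; its length is at most $\lambda_{i+1}$. Assign to each increment a different event of $C$, of a type that gives rise to that transition. Step 1 guarantees that there are enough. Match each decrement outside *drain* with an earlier unmatched increment of the same counter, and read it as the delivery of the assigned event.

Let $C^*$ consist of $C^\circ$ and the assigned events. Each assigned event occurs only once, so its channel never blocks it. If it was counted in $(v,v')$, it is delivered in state $v$ and takes agent $j$ to $v'$. The other common events do not occur at all.

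The run thus describes a string of $\mathbf{SUP}'(C^*)$ with projection in $L(\mathbf{SUP})$. If the run enters *drain*, this string leads to fault (a). Otherwise all channels are empty at its end, and it leads to fault (b) or (c). Hence $C^*$ is critical, and minimality gives
$$|C|=|C^*|\le T\lambda_i+\lambda_{i+1}\le(T+1)\lambda_{T+1}.\qquad∎$$

## Appendix C. Proof of Proposition 3

### Part (i)

By Theorem 1(i) we may treat $C_1$ and $C_2$ separately. All states are marked, so only enabled events can cause a fault.

**Channels entering the sender.** Here $y_2=x_2$. Once the sender has left the polling states, $e$ is selflooped forever. Once it is in $Z$ or $\bot$, so is every $f_q$. We disregard occurrences of these events from then on, including pending ones.

By (3), any other event of the receiver occurs while the sender is waiting in $\bar U_p$, $\bar V_q$ or $(u,p)$. It takes the receiver to $W_p$, $H$ or $A_0$, which enable nothing. We claim that one of the following always holds.

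1. Nothing is pending, and $y_1=x_1$.
2. Exactly one event $\sigma$ is pending, $y_1$ is a waiting state, $x_1=\delta_1(y_1,\sigma)$, and the receiver enables nothing.

By the preceding observation, every step from the first situation leads to one of the two. In the second, delivery restores the first. The only other possible step is $z$, when $y_1$ is $\bar U_p$ or $\bar V_q$. Then $x_1$ is a polling state or $Z$, so $z$ is enabled there too. It takes both states to $Z$ and restores the first situation. This proves the claim, and neither situation has a fault. Thus $C_1$ is always robust.

**Channels entering the receiver.** Here $y_1=x_1$, and by Remark 1 we may ignore the channel for $z$.

Tokens preserve phases. By (3), an $\alpha$-event occurs only when $x_2$ has phase 0, and a receiver in phase 0 enables nothing. By induction, either no $\alpha$-event is pending and $x_2,y_2$ have the same phase, or exactly one is pending, $x_2$ has phase 1, and $y_2$ has phase 0. From the table of enabled events, a fault must therefore take one of two forms:

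- (a) $x_2$ is a $W$-state, and $y_2$ is a $V$-state or $A_2$;
- (b) $y_2$ is a $W$-state, $x_2$ is not, and nothing is pending.

We distinguish three kinds of history.

*1) The program has not been entered, and no token has been sent from $Z$.* Either nothing is pending and $y_2=x_2$, or one event is pending and its delivery makes $y_2=x_2$. Indeed, after sending $\alpha_p$ or a polling token, the sender can only wait or execute $z$. Until delivery the receiver stays in $H$ or $W_p$, and enables nothing. There is no fault.

*2) A token $r$ has been sent from $Z$.* The sender executes nothing further. Every token leads to a $V$-state or an $A$-state, and from there a $W$-state cannot be reached without an $\alpha$-event. So $x_2$ is never again a $W$-state, which excludes (a).

For (b), the receiver must have received $r$. If an $\alpha$-event was pending at that moment, the receiver was in phase 0 and moved to $A_0$. Otherwise no $\alpha$-event arrives afterwards. In both cases $y_2$ is never again a $W$-state, which excludes (b).

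*3) The program has been entered.* Now $x_2$ is always an $A$-state, which excludes (a). Suppose that (b) occurs. Then the receiver has never entered an $A$-state. Also the sender has not entered $\bot$, since from the program this would leave $x_2$ and $y_2$ in phase 0 forever.

Just before the program was entered, $y_2=H$ and nothing was pending. Each token since then was sent in phase 0, hence with $y_2=H$. It must have entered a channel, because receiving it in $H$ would have led to $A_0$.

In each completed round $\alpha_p,e,f_q$, the receiver must have passed through $U_p,W_p,V_q,H$. It therefore received exactly one pending token, from $R_{(p,q)}$, while the sender took the program transition $-(p,q)$. No token was received outside these rounds, since the receiver is now in a $W$-state.

Consequently, after each program transition, counter $i$ equals the number of pending tokens in $R_i$, which lies between $0$ and $b_i$. The transitions taken form a nonempty $b$-bounded run. Nothing is pending at the fault, so this run is returning, contrary to hypothesis.

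Hence $C_2$ is robust, and so is $C$.

### Part (ii)

Fix any control-equivalent local controllers. Events of other agents are never disabled. So after observing a string $w\in L(\mathbf{SUP})$,
$$\text{agent } j \text{ enables } \sigma\in\Sigma_j\iff w\sigma\in L(\mathbf{SUP}).\tag{4}$$

Take a $b$-bounded returning run, ending in a state $u$, and translate it into a string $s$.

- Replace $+i$ by a token $r\in R_i$ whose channel belongs to $C$ and is empty. One exists because the run is $b$-bounded.
- Replace $-(p,q)$ by $\alpha_p\,e\,r'_2\,f_q$, where $r\in R_{(p,q)}$ is pending. One exists because the counter is positive.
- Finally append $\alpha_1e$.

Every channeled event other than a token is delivered immediately.

The sender observes $Ps$, which leads the original $\mathbf{SUP}$ to $((u,1),A_2)$. The receiver observes a sequence of blocks $\alpha_p\,e\,r\,f_q$ with $r\in R_{(p,q)}$, followed by $\alpha_1e$. This string leads the original $\mathbf{SUP}$ to $(\bar W_1,W_1)$. Both observations belong to $L(\mathbf{SUP})$, so by (4) the string $s$ can occur with the chosen controllers.

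At its end all channels are empty, because the run is returning. By (4) the sender enables nothing, since $(u,1)$ enables nothing. Likewise the receiver enables nothing, since $W_1$ enables nothing. The channeled system is deadlocked, although $(Ps)f_1\in L(\mathbf{SUP})$. This is fault (b), so $C$ is critical. ∎
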